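\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem*{rk}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\inc}{\subseteq}
\newcommand{\comp}{\operatorname{comp}}

\title{Learning a Smooth Function and Its Maximum from Inexact Data:\\
Optimal Recovery in Almost Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

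\begin{document}
\maketitle

\begin{abstract}
A function of H\"older smoothness $s$ on a $d$-dimensional cube is observed with bounded errors at $M$ scattered datasites.
For $s\le 1$, the locally optimal estimates (Chebyshev centers) of the function and of its maximum are given by known formulas.
This article treats every smoothness order.
For any $\kappa,\gamma>0$, a deterministic algorithm computes guaranteed bounds on the maximum, and on the function at all points at once, in time $O(M^{1+\gamma})$ times a power of the bit length of the input numbers.
Up to a factor $1+\kappa$, these bounds are as tight as the best possible ones for a model enlarged by a factor $1+\kappa$.
The resulting estimates are globally optimal for the original model up to a factor arbitrarily close to one.
For data that fit the model with some margin, the local guarantee needs no enlargement in the case of the function.
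The maximum behaves differently.
A factor $2$ is then achieved in almost linear time, but for $s>2$ any smaller factor requires time $M^{\Omega(d)}$ under the Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}

What do $M$ inexact samples of a smooth function reveal about its other values and about its maximum, and how much computation does it take to find out?
Here the function $f$ is defined on $\cX=[0,1]^d$, the datasites $x^{(1)},\ldots,x^{(M)}\in\cX$ are prescribed, and the data satisfy $|y_m-f(x^{(m)})|\le\eps_m$ for known error bounds $\eps_m$.
The smoothness order is $s=n+\alpha$, with $n\ge0$ an integer and $\alpha\in(0,1]$.
For a box $\Omega\inc\cX$ and $f\in C^n(\Omega)$, let
$$
[f]_\Omega:=\max_{|\beta|=n}\ \sup_{x\ne x'\in\Omega}\frac{|\partial^\beta f(x)-\partial^\beta f(x')|}{|x-x'|^\alpha},
$$
where $|x-x'|$ is the Euclidean distance.
The model assumption is $[f]_\cX\le1$.
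For $\la\ge0$, set
\begin{equation}\label{DefF}
\cF_\la:=\big\{f\in C^n(\cX):\ [f]_\cX\le\la\ \text{ and }\ |f(x^{(m)})-y_m|\le\la\eps_m\text{ for all }m\big\}.
\end{equation}
Thus $\cF_1$ consists of the functions that cannot be ruled out, and $\cF_{1+\kappa}$ is a slight enlargement of it.
With $\max[f]:=\max_{x\in\cX}f(x)$, the possible values of $f(x)$ and of $\max[f]$ fill intervals with endpoints
$$
\ell_\la(x):=\inf_{f\in\cF_\la}f(x),\quad
u_\la(x):=\sup_{f\in\cF_\la}f(x),\qquad
a_\la:=\inf_{f\in\cF_\la}\max[f],\quad
b_\la:=\sup_{f\in\cF_\la}\max[f].
$$
In Optimal Recovery, an estimate $z$ of a quantity of interest $\Gamma(f)$ is judged by its local worst-case error
$$
{\rm lwce}(z):=\sup_{f\in\cF_1}\|\Gamma(f)-z\|.
$$
A minimizer is a Chebyshev center and the minimum is the Chebyshev radius.
The center is $(\ell_1+u_1)/2$ for the whole function in the uniform norm, and it is $(a_1+b_1)/2$ for the maximum.
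A procedure $\vy\mapsto z$ is also judged by its global worst-case error, which is the supremum of the local one over all data vectors $\vy$.

For $s\le1$, the envelopes $\ell_1$ and $u_1$ have closed forms and belong to $\cF_1$, see Beliakov \cite{Bel} for exact data.
Foucart \cite{Fou1} used this to solve the local problem for inexact data and every monotone quantity of interest, the maximum included.
For $s>1$, the envelopes are in general not even differentiable, and each value $u_1(x)$ is the solution of a separate infinite-dimensional optimization problem.
For univariate functions and exact data, perfect splines describe these solutions \cite{GP,MRW}.
In several variables, a function consistent with the model and the data is optimal up to a factor $2$, and \cite{BBDP} obtains near-optimal recovery of this kind by overparametrized minimization.
For the maximum, a globally optimal procedure exists among suprema of affine functionals \cite{Fou2}.
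These general results come with no running time close to linear in $M$.

Fast algorithms do exist in the literature on Whitney's extension problem, for integer smoothness.
Fefferman and Klartag \cite{FK1} fit a function to data in $O(M\log M)$ operations, at the price of enlarging the norm and the error bounds by a large constant.
In \cite{FG}, the enlargement of the error bounds drops to $1+\kappa$, while the constant on the norm remains.
One-sided constraints on the function, which are what $a_1$ involves, are handled up to a constant in \cite{FJL} for $s=2$.
As for a factor $1+\kappa$ on the norm, Fefferman reached it in $O(M\log M)$ operations when full Taylor polynomials are prescribed \cite{Fef1} and for $s=d=2$ \cite{Fef3}, and in polynomial time in general \cite{Fef2}.
Each of these last three algorithms solves a single optimization problem, whereas the Chebyshev center calls for one at every point of $\cX$.

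This article shows that all these problems can be solved together, for every $s$ and $d$, in almost linear time.
After some preparation in Section \ref{SecTools}, Theorems \ref{ThmFun} and \ref{ThmMax} in Section \ref{SecLoc} produce functions $\wh\ell,\wh u$ and numbers $\wh a,\wh b$ such that
$$
\ell_{1+\kappa}\le\wh\ell\le\ell_1\le u_1\le\wh u\le u_{1+\kappa},
\qquad
[a_1,b_1]\inc[\wh a,\wh b],
\qquad
\wh b-\wh a\le(1+\kappa)(b_{1+\kappa}-a_{1+\kappa}).
$$
If the input numbers have $B$ bits, the cost is $O(M^{1+\gamma}B^{O(1)})$ for any fixed $\kappa,\gamma>0$.
Each later evaluation of $\wh\ell$ or $\wh u$ costs $B^{O(1)}$.

Section \ref{SecNo} asks whether the enlargement is needed.
Corollary \ref{CorNo} removes it in the global setting.
It also removes it in the local setting for the whole function, provided that the data fit the model with some margin.
Theorem \ref{ThmHard} shows that this is impossible for the maximum, where the factor $2$ is a computational threshold.
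In the global setting, the two problems are known to need essentially the same information \cite{Was}.
In the local setting, the maximum turns out to need more computation than the whole function.

The algorithm summarizes what the data say inside a cube by a polytope in bounded dimension.
The summaries travel up a hierarchy with a bounded number of levels, and then down again, so that every cube learns what all the data say about it.
Several ingredients are borrowed.
Communication through portals comes from Arora \cite{Aro}, gluing functions that share Taylor polynomials on a fine grid is in the spirit of \cite{Fef1,Fef2}, and simplifying a convex set $S$ up to a small multiple of $S-S$ is done in \cite{FG}.
The constants are enormous, and no claim of practicality is made.

The following assumptions hold throughout.
The exponent $\alpha$ is rational and $\cF_1\ne\emptyset$.
The datasites are distinct, and no nonzero polynomial of degree at most $n$ vanishes at all of them (otherwise $b_1=\infty$).
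The coordinates of the datasites, the $y_m$, and the $\eps_m>0$ are rationals with numerators and denominators bounded by $2^B$, so that $\log M=O(B)$.
Exact data are covered by a remark in Section \ref{SecLoc}.
Cost is counted in bit operations.
Constants written $c_0,c,C$ depend only on $s$ and $d$, while those hidden in $O(\cdot)$ may also depend on $\kappa$ and $\gamma$.

\section{Gluing and Compressing Local Solutions}\label{SecTools}

For a box $\Omega\inc\cX$, define $\cF_\la(\Omega)$ as in \eqref{DefF}, using $[f]_\Omega$ and only the datasites in $\Omega$.
Let $\cN$ be the set $\cF_1$ associated with $\vy=\mathbf 0$, and put
$$
U(x):=\sup_{g\in\cN}|g(x)|,\qquad \eps_*:=\min_m\eps_m .
$$
For $\tau>0$, the definitions give
\begin{equation}\label{Absorb}
\cF_\la+\tau\cN\inc\cF_{\la+\tau},\quad
\cF_\la-\cF_\la\inc2\la\cN,\quad
u_\la+\tau U\le u_{\la+\tau},\quad
U\ge\eps_*,\quad U(x^{(m)})\le\eps_m .
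\end{equation}
Write $T_pf$ for the Taylor polynomial of degree $n$ of $f$ at $p$.
For $x$ and $p$ in a box $\Omega$,
\begin{equation}\label{Taylor}
|\partial^\beta(f-T_pf)(x)|\le c_0\,[f]_\Omega\,|x-p|^{s-|\beta|},\qquad|\beta|\le n .
\end{equation}
Some subset of the datasites has an invertible Vandermonde matrix, whose inverse has entries of size at most $2^{O(B)}$.
Together with \eqref{Taylor}, this gives an explicit $R=2^{O(B)}$ such that $|\partial^\beta f|\le R$ on $\cX$ for all $f\in\cF_1$ and $|\beta|\le n$.

Fix a rational $\kappa\in(0,1]$ and $\gamma>0$.
Three constants are chosen in this order: a number of levels $J\ge1$, large in terms of $\gamma$; the tolerance
$$
\tau:=\frac{\kappa^2}{120J};
$$
and a power of two $h\le2^{-8}$, small in terms of $s$, $d$, and $\tau$.

\subsection{Cubes and portals}

Cubes are closed.
The side of a cube $Q$ is $\delta_Q$, its concentric dilate by a factor $r$ is $rQ$, and $Q^*:=2Q\cap\cX$.
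Fix a power of two $\delta_*=2^{-O(B)}\le1$ such that $\delta_*^s\le\eps_*$ and any two datasites are more than $2\delta_*$ apart in the $\ell_\infty$-norm.
Set
$$
A:=\big\lceil(M+1)^{1/J}\big\rceil,\qquad K_j:=A^{J-j}-1,\qquad 0\le j\le J .
$$
A dyadic cube $Q\inc\cX$ with $\delta_Q\ge\delta_*$ is called \emph{$j$-small} if $6Q$ contains at most $K_j$ datasites or if $\delta_Q=\delta_*$.
The maximal $j$-small cubes tile $\cX$.
Cutting each of them into $2^{jd}$ congruent cubes gives a tiling $\cQ_j$.
Note that $\cQ_0=\{\cX\}$.
The cubes of $\cQ_J$ are called \emph{leaves}, and two cubes of $\cQ_j$ are \emph{neighbors} if $2Q\cap2Q'\ne\emptyset$.
The \emph{portals} of level $j$, and those of a cube $Q\in\cQ_j$, are
$$
Z_j:=\bigcup_{Q\in\cQ_j}\big(Q\cap h\delta_Q\bZ^d\big),\qquad Z_Q:=Z_j\cap Q^* .
$$

\begin{lem}\label{LemCubes}
The following statements hold.
\begin{enumerate}
\item[(a)] The sides of two neighbors are within a factor $2$ of each other.
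\item[(b)] Each cube of $\cQ_{j+1}$ lies in a cube of $\cQ_j$ with at least twice its side, called its parent.
Each cube has $O(AB)$ children.
There are $O(MB)$ cubes in total, and they can be listed in time $MB^{O(1)}$.
\item[(c)] One has $Z_j\inc Z_{j+1}$, $|Z_Q|=O(1)$, and $Q^*\cap2h\delta_Q\bZ^d\inc Z_Q$.
If $Q,Q'\in\cQ_j$ and $x\in Q^*\cap Q'^*$, then some $p\in Z_Q\cap Z_{Q'}$ satisfies $|x-p|\le2\sqrt d\,h\delta_Q$.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), it suffices to consider two maximal $j$-small cubes with $2Q\cap2Q'\ne\emptyset$.
Suppose that $\delta_{Q'}\le\delta_Q/4$.
Then $\delta_Q>\delta_*$, so $6Q$ contains at most $K_j$ datasites.
Let $Q''\supset Q'$ be the dyadic cube of side $2\delta_{Q'}$.
The points of $6Q''$ are within $\ell_\infty$-distance $\delta_Q+7.5\,\delta_{Q'}<3\delta_Q$ of the center of $Q$.
Thus $6Q''\inc6Q$ and $Q''$ is $j$-small, against the maximality of $Q'$.

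For (b), the first assertion holds because $(j+1)$-small cubes are $j$-small.
Let $Q$ be a maximal $j$-small cube.
If $\delta_Q=\delta_*$, then $Q$ is $(j+1)$-small.
Otherwise, count the dyadic cubes $Q'\inc Q$ that are not $(j+1)$-small.
Each has at least $K_{j+1}+1$ datasites in $6Q'\inc6Q$, and a datasite lies in at most $7^d$ of the cubes $6Q'$ of a given side.
So there are at most $7^dK_j/(K_{j+1}+1)\le7^dA$ such cubes for each of the $O(B)$ sides.
This bounds the number of children.
Likewise, only $O(MB)$ dyadic cubes $Q'$ of side at least $\delta_*$ have a datasite in $6Q'$.
Listing and sorting them yields all the tilings.

For (c), the inclusion $Z_j\inc Z_{j+1}$ follows from (b).
Any cube of $\cQ_j$ that meets $Q^*$ has side between $\delta_Q/2$ and $2\delta_Q$, which gives the next two assertions.
Finally, with $\delta:=\max\{\delta_Q,\delta_{Q'}\}\le2\delta_Q$, the corners of the box $Q^*\cap Q'^*$ lie in $(\delta/4)\bZ^d\inc2h\delta\bZ^d$.
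One takes for $p$ the point of the latter grid in this box that is closest to $x$.
\end{proof}

A \emph{field} on a finite set $Z$ is a family $v=(v_p)_{p\in Z}$ of polynomials of degree at most $n$.
It is identified with the vector of the numbers $\partial^\beta v_p(p)$, $p\in Z$, $|\beta|\le n$.
The restriction of $v$ to $Z_Q$ is written $v|_Q$, and $T_Qf:=(T_pf)_{p\in Z_Q}$.
A field is \emph{coherent} if
$$
|\partial^\beta v_p(p)-\partial^\beta v_{p'}(p')|\le\rho(p,p')\qquad\text{for all }p,p'\in Z\text{ and }|\beta|=n,
$$
where $\rho(p,p')$ is a fixed $O(B)$-bit rational between $|p-p'|^\alpha$ and $(1+\tau)|p-p'|^\alpha$.
The Taylor polynomials of any $f\in\cF_1$ form a coherent field.

\subsection{Gluing}

The next lemma says that a partition of unity barely increases the seminorm when the pieces are close to each other.

\begin{lem}\label{LemGlue}
Let $\Omega$ be a box and let finitely many smooth functions $\theta_i\ge0$ sum to one on $\Omega$.
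Suppose that each $x\in\Omega$ comes with a number $\delta(x)>0$ and with a $C^n$-function $g_x$ on $N_x:=\{x'\in\Omega:|x'-x|\le\sqrt h\,\delta(x)\}$, and that the following hold.
\begin{enumerate}
\item[(i)] At most $C$ of the $\theta_i$ are not identically zero on $N_x$.
For these indices, $f_i$ is a $C^n$-function on $N_x$ with seminorm at most $\La$ there, and on $N_x$
$$
|\partial^\nu\theta_i|\le C\delta(x)^{-|\nu|}\quad(|\nu|\le n+1),\qquad
|\partial^\nu(f_i-g_x)|\le C\La\,(h\delta(x))^{s-|\nu|}\quad(|\nu|\le n).
$$
\item[(ii)] For $x,x'\in\Omega$ with $\delta(x)\ge\delta(x')$ and for $|\beta|=n$,
$$
|\partial^\beta g_x(x)-\partial^\beta g_{x'}(x')|\le\La|x-x'|^\alpha+C\La\,(h\delta(x))^\alpha .
$$
\end{enumerate}
Then $f:=\sum_i\theta_if_i$ satisfies $[f]_\Omega\le(1+C'h^{\alpha/2})\La$, where $C'$ depends only on $C$, $s$, and $d$.
\end{lem}

\begin{proof}
Fix $|\beta|=n$ and $x,x'\in\Omega$ with $\delta:=\delta(x)\ge\delta(x')$.

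Suppose first that $|x-x'|>\sqrt h\,\delta$.
The Leibniz rule applied to $f-g_x=\sum_i\theta_i(f_i-g_x)$ gives $|\partial^\beta(f-g_x)(x)|\le C'\La(h\delta)^\alpha$, and the same bound holds at $x'$ with $g_{x'}$.
Since $(h\delta)^\alpha\le h^{\alpha/2}|x-x'|^\alpha$, the required estimate follows from (ii).

Suppose now that $x'\in N_x$.
The derivatives of the $\theta_i$ sum to zero, so on $N_x$
$$
\partial^\beta f=\sum_i\theta_i\,\partial^\beta f_i+E,\qquad
E:=\sum_i\sum_{\nu\le\beta,\ \nu\ne\beta}\binom\beta\nu\,\partial^{\beta-\nu}\theta_i\ \partial^\nu(f_i-g_x).
$$
By (i), $|\nabla E|\le C'\La h^\alpha\delta^{\alpha-1}$ on the convex set $N_x$.
The increment of the first sum between $x'$ and $x$ equals
$$
\sum_i\theta_i(x)\big(\partial^\beta f_i(x)-\partial^\beta f_i(x')\big)
+\sum_i\big(\theta_i(x)-\theta_i(x')\big)\,\partial^\beta(f_i-g_x)(x').
$$
Altogether,
$$
|\partial^\beta f(x)-\partial^\beta f(x')|\le\La|x-x'|^\alpha+C'\La h^\alpha\delta^{\alpha-1}|x-x'| ,
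$$
and $\delta^{\alpha-1}|x-x'|\le|x-x'|^\alpha$ because $|x-x'|\le\delta$.
\end{proof}

This will be used in two ways.
For $Q\in\cQ_j$ with $j<J$, let
$$
\cA(Q):=\{Q'\in\cQ_{j+1}:\ Q'^*\cap Q^*\ne\emptyset\}.
$$
The parents of these cubes are neighbors of $Q$, so $|\cA(Q)|=O(AB)$.
Their portals include $Z_{j+1}\cap Q^*$, and hence $Z_Q$.

\begin{lem}\label{LemPatch}
Let $Q\in\cQ_j$ with $j<J$, let $1+\tau\le\la\le2$, and let $h$ be small enough.
\begin{enumerate}
\item[(a)] Let $v$ be a coherent field on $\bigcup_{Q'\in\cA(Q)}Z_{Q'}$.
Suppose that $v|_{Q'}=T_{Q'}f_{Q'}$ with $f_{Q'}\in\cF_\la(Q'^*)$ for every $Q'\in\cA(Q)$.
Then some $f\in\cF_{\la+\tau}(Q^*)$ satisfies $T_pf=v_p$ for all $p\in Z_{j+1}\cap Q^*$.
Moreover, each value $f(x)$ is a convex combination of the values $f_{Q'}(x)$ with $x\in Q'^*$.
\item[(b)] If $f\in\cF_\la(Q^*)$ and $g\in\cF_\la$ satisfy $T_Qf=T_Qg$, then some function in $\cF_{\la+\tau}$ coincides with $f$ on $\frac32Q\cap\cX$.
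\end{enumerate}
\end{lem}

\begin{proof}
For (a), Lemma \ref{LemCubes}(a) provides a Whitney partition of unity $(\theta_{Q'})_{Q'\in\cQ_{j+1}}$ on $\cX$, with $\theta_{Q'}$ supported in $\frac32Q'$ and $|\partial^\nu\theta_{Q'}|\le C\delta_{Q'}^{-|\nu|}$.
Set $f:=\sum\theta_{Q'}f_{Q'}$ on $Q^*$.
The data constraints pass to convex combinations.
A point $p\in Z_{j+1}\cap Q^*$ is a portal of every $Q'$ whose $\theta_{Q'}$ has $p$ in its support, so $T_pf=v_p$.

To bound the seminorm, pick for each $x\in Q^*$ a cube $Q_x\in\cQ_{j+1}$ containing $x$.
Apply Lemma \ref{LemGlue} with $\La=\la$, $\delta(x)=\delta_{Q_x}$, and $g_x=f_{Q_x}$.
If $\theta_{Q'}$ is not identically zero on $N_x$, then $Q'$ is a neighbor of $Q_x$, and $N_x\inc Q'^*\cap Q_x^*$ because $\sqrt h\le1/16$.
By Lemma \ref{LemCubes}(c), every point of $N_x$ is within $Ch\delta(x)$ of a portal at which $f_{Q'}$ and $f_{Q_x}$ have the same Taylor polynomial.
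So (i) follows from \eqref{Taylor}.
For (ii), replace $x$ and $x'$ by nearby portals of $Q_x$ and $Q_{x'}$ and use coherence.
It remains to take $h$ so small that $2C'h^{\alpha/2}\le\tau$.

For (b), take a smooth $\theta$ with values in $[0,1]$, equal to one on $\frac32Q$, supported in $\frac74Q$, and with $|\partial^\nu\theta|\le C\delta_Q^{-|\nu|}$.
Apply Lemma \ref{LemGlue} to $\theta f+(1-\theta)g$ on $\cX$, with $\delta(x)=\delta_Q$ and $g_x=g$.
If $\theta$ is not identically zero on $N_x$, then $N_x\inc Q^*$, and (i) follows as before.
Condition (ii) is immediate.
\end{proof}

\subsection{Compression}

Three classical algorithms are needed.
\begin{itemize}
\item Linear programs are solvable in polynomial time \cite{GLS}.
\item A first-order sentence over the reals of bounded size and degree can be decided in time polynomial in the bit length of its coefficients \cite{BPR}.
Bisection then solves optimization problems of this type to any given precision.
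\item Suppose that a convex body in fixed dimension contains a ball of radius $2^{-B'}$ and lies in the ball of radius $2^{B'}$ about the origin.
Given an oracle for approximate linear optimization over the body, one can compute in time polynomial in $B'$ an affine map that places it between two balls about the origin with bounded ratio of radii \cite[Chapter 4]{GLS}.
\end{itemize}

\begin{lem}\label{LemComp}
Let $S$ be a closed convex set of fields on $Z_Q$ such that $S_R:=\{v\in S:\|v\|_\infty\le R\}$ is nonempty.
With $B^{O(1)}$ operations and approximate linear optimizations over $S_R$, one can compute a polytope $\comp(S)\supseteq S_R$, defined by $O(1)$ inequalities with $O(B)$-bit coefficients, every element of which has the form
\begin{equation}\label{Decomp}
v=v^0+\tau(v'-v'')+T_Qg\qquad\text{with }v^0,v',v''\in S\text{ and }g\in\tau\cN .
\end{equation}
The bounds $O(1)$ and $O(B)$ do not depend on how $S$ is described.
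\end{lem}

\begin{proof}
Distinct portals are at least $2^{-O(B)}$ apart, and $\eps_*\ge2^{-B}$.
Multiplying polynomials by cutoff functions with disjoint supports shows that there is $B'=O(B)$ with the following property:
every field of $\ell_\infty$-norm at most $3\cdot2^{-B'}$ equals $T_Qg$ for some $g\in\tau\cN$.

Let $S'$ be the sum of $S_R$ and the $\ell_\infty$-ball of radius $2^{-B'}$.
Compute an affine map $\Phi$ such that $\Phi(S')$ contains the unit ball and lies in a ball of radius $O(1)$ about the origin.
Since $S'$ lies between balls of radii $2^{-O(B)}$ and $2^{O(B)}$, the map $\Phi$ can be rounded to $O(B)$ bits and rescaled so that this remains true.
For each direction in a fixed, fine enough, rational net of the unit sphere, bound the support function of $\Phi(S')$ from above with a small constant accuracy.
The resulting halfspaces define a polytope between $\Phi(S')$ and $(1+\tau)\Phi(S')$.
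Its preimage under $\Phi$ lies between $S'$ and $S'+\tau(S'-S')$, which gives \eqref{Decomp}.
\end{proof}

In particular, suppose that every element of $S$ is the field $T_Qf$ of some $f\in\cF_\la(Q^*)$, with $\la\le2$.
By \eqref{Decomp}, the same holds for $\comp(S)$ with $\la+2\tau\la+\tau\le\la+5\tau$ in place of $\la$.
This is also true with $\cF_\la$ in place of $\cF_\la(Q^*)$.

\section{Locally Optimal Solutions}\label{SecLoc}

Both algorithms start at the leaves, where a function is determined by its field up to an error that can be absorbed.
Indeed, every leaf $Q$ satisfies
$$
U(x)\ge c\,\delta_Q^s\qquad\text{for all }x\in Q^* .
$$
If $\delta_Q\le\delta_*$, this follows from $U\ge\eps_*\ge\delta_*^s$.
Otherwise $6Q$ contains no datasite, and a bump function of radius $\delta_Q$ and height $c\,\delta_Q^s$ centered at $x$ belongs to $\cN$.

Cut $Q^*$ into the \emph{cells} of the grid $2h\delta_Q\bZ^d$, and attach to each cell one of its corners $p$, which is a portal of $Q$.
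Let $\eta_Q$ be an $O(B)$-bit rational between $c_0(2\sqrt d\,h\delta_Q)^s$ and twice this number.
If $h$ is small enough, then for every $x$ in a cell with corner $p$,
\begin{equation}\label{Leaf}
|f(x)-T_pf(x)|\le[f]_{Q^*}\,\eta_Q\qquad\text{and}\qquad\eta_Q\le\tau U(x).
\end{equation}

\subsection{The case of the whole function}

\begin{thm}\label{ThmFun}
For any smoothness $s$, dimension $d$, and $\kappa,\gamma>0$, a deterministic algorithm builds in time $O(M^{1+\gamma}B^{O(1)})$ a representation of two functions $\wh\ell,\wh u$ satisfying
$$
\ell_{1+\kappa}\le\wh\ell\le\ell_1\le u_1\le\wh u\le u_{1+\kappa}\qquad\text{on }\cX .
$$
Afterwards, $\wh\ell(x)$ and $\wh u(x)$ are obtained in time $B^{O(1)}$ at any point $x$ with $B$-bit coordinates.
\end{thm}

\begin{proof}
All the values of $\la$ that occur below lie between $1+\tau$ and $1+30J\tau=1+\kappa^2/4$, so the lemmas of Section \ref{SecTools} apply.
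One first constructs, from the leaves upward, polytopes $S_Q$ with $O(1)$ facets and $O(B)$-bit coefficients such that, for $Q\in\cQ_j$,
\begin{equation}\label{Up}
T_Q\big(\cF_1\big)\inc S_Q\inc T_Q\big(\cF_{\la_j}(Q^*)\big),\qquad\la_j:=1+3\tau+6(J-j)\tau .
\end{equation}

\emph{The leaves.}
The set $\cW_Q:=\{T_Qf:[f]_{Q^*}\le1\}$ is convex and symmetric, and it has nonempty interior.
By the Arzel\`a--Ascoli theorem, it is the sum of a compact set and the rational subspace of fields of polynomials of degree at most $n$.
Up to translation and dilation, there are only finitely many configurations $(Q^*,Z_Q)$, and their list does not depend on the input.
For each of them, the algorithm stores a rational polyhedron lying between the corresponding set and its dilate by $1+\tau/3$.
Rescaling, with $\delta_Q^s$ rounded up by a factor at most $1+\tau/3$, gives a polyhedron
$$
\cW_Q\inc\wh\cW_Q\inc(1+\tau)\cW_Q .
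$$
The box $Q^*$ contains at most one datasite.
Let $S_Q$ consist of the $v\in\wh\cW_Q$ with $\|v\|_\infty\le R$ that satisfy, if there is a datasite $x^{(m)}\in Q^*$,
$$
|v_p(x^{(m)})-y_m|\le\eps_m+\eta_Q ,
$$
where $p$ is the corner of a cell containing $x^{(m)}$.
The first inclusion in \eqref{Up} follows from \eqref{Leaf}.
Conversely, any $v\in S_Q$ equals $T_Qf$ with $[f]_{Q^*}\le1+\tau$.
By \eqref{Leaf} and \eqref{Absorb}, this function satisfies $|f(x^{(m)})-y_m|\le\eps_m+3\eta_Q\le(1+3\tau)\eps_m$.

\emph{The upward pass.}
For $Q\in\cQ_j$ with $j<J$, let $\cL(Q)$ be the polytope of coherent fields $v$ on $\bigcup_{Q'\in\cA(Q)}Z_{Q'}$ such that $v|_{Q'}\in S_{Q'}$ for all $Q'\in\cA(Q)$.
Define
$$
S_Q:=\comp\big(\{v|_Q:\ v\in\cL(Q)\}\big).
$$
The field of any $f\in\cF_1$ belongs to $\cL(Q)$ and is bounded by $R$, which gives the first inclusion in \eqref{Up}.
For the second one, gluing by Lemma \ref{LemPatch}(a) adds $\tau$ to $\la_{j+1}$, and compression adds $5\tau$.

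\emph{The downward pass.}
One now constructs polytopes $G_Q$ whose elements come from functions defined on all of $\cX$, namely
\begin{equation}\label{Down}
T_Q\big(\cF_1\big)\inc G_Q\inc T_Q\big(\cF_{\mu_j}\big),\qquad\mu_j:=\la_0+6j\tau,\quad Q\in\cQ_j .
\end{equation}
At the top, $G_\cX:=S_\cX$ works because $\cX^*=\cX$.
For a child $Q'$ of $Q\in\cQ_j$, define
$$
G_{Q'}:=\comp\big(\{v|_{Q'}:\ v\in\cL(Q),\ v|_Q\in G_Q\}\big).
$$
The first inclusion in \eqref{Down} holds as before.
For the second one, let $v\in\cL(Q)$ with $v|_Q\in G_Q$.
Lemma \ref{LemPatch}(a) gives a function $f\in\cF_{\la_{j+1}+\tau}(Q^*)\inc\cF_{\mu_j}(Q^*)$ whose field on $Z_{j+1}\cap Q^*$ is $v$.
The induction hypothesis gives $g\in\cF_{\mu_j}$ with $T_Qg=v|_Q=T_Qf$.
By Lemma \ref{LemPatch}(b), some function in $\cF_{\mu_j+\tau}$ coincides with $f$ on $\frac32Q\cap\cX$.
This box contains $Q'^*$, since $\delta_{Q'}\le\delta_Q/2$.
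Hence $v|_{Q'}\in T_{Q'}(\cF_{\mu_j+\tau})$, and compression adds $5\tau$.

\emph{The envelopes.}
Given $x\in\cX$, locate by a fixed rule a leaf $Q$ and a cell containing $x$, and let $p$ be the corner of this cell.
Set
\begin{equation}\label{DefEnv}
\wh u(x):=\max_{v\in G_Q}v_p(x)+\eta_Q,\qquad
\wh\ell(x):=\min_{v\in G_Q}v_p(x)-\eta_Q .
\end{equation}
The first inclusion in \eqref{Down} and \eqref{Leaf} give $u_1(x)\le\wh u(x)$.
The second inclusion, with \eqref{Leaf} and \eqref{Absorb}, gives
\begin{equation}\label{EnvUp}
\wh u(x)\le u_{\mu_J}(x)+3\eta_Q\le u_{\mu_J}(x)+3\tau U(x)\le u_{\mu_J+3\tau}(x)\le u_{1+\kappa}(x).
\end{equation}
The lower envelope is treated symmetrically.

\emph{The cost.}
There are $O(MB)$ cubes, and each requires $B^{O(1)}$ linear programs.
Each program has $O(AB)$ variables, $O(A^2B^2)$ constraints, and coefficients of $B^{O(1)}$ bits.
The total cost is therefore $MA^\omega B^{O(1)}$, where $\omega$ is an absolute constant coming from linear programming.
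Since $A\le2(M+1)^{1/J}$, it suffices to take $J\ge\omega/\gamma$.
An evaluation of \eqref{DefEnv} descends $O(B)$ dyadic generations and inspects the $O(1)$ vertices of $G_Q$.
\end{proof}

\subsection{The case of the maximum}

The upper endpoint $b_1$ is the supremum of $u_1$.
The lower endpoint $a_1$ equals $\max[\ell_1]$ when $s\le1$, but for $s>1$ no such formula is available, since pushing a function down at one point can force it up at another.
One has to decide whether the data can be fitted under a ceiling $f\le t$.
This constraint is one-sided, so the errors made by compression are no longer absorbed for free.
The polytopes $G_Q$ will keep them below a small multiple of $U$, which turns out to be enough.

\begin{thm}\label{ThmMax}
For any smoothness $s$, dimension $d$, and $\kappa,\gamma>0$, a deterministic algorithm computes in time $O(M^{1+\gamma}B^{O(1)})$ two numbers $\wh a,\wh b$ satisfying
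$$
\wh a\le a_1\le b_1\le\wh b\le b_{1+\kappa}\qquad\text{and}\qquad
\wh b-\wh a\le(1+\kappa)(b_{1+\kappa}-a_{1+\kappa}).
$$
In particular, the local worst-case error of the estimate $(\wh a+\wh b)/2$ of $\max[f]$ is at most $1+\kappa$ times the Chebyshev radius relative to $\cF_{1+\kappa}$.
\end{thm}

\begin{proof}
Run the algorithm of Theorem \ref{ThmFun}.
On each cell of each leaf, the expression for $\wh u$ in \eqref{DefEnv} is a maximum of $O(1)$ polynomials.
Let $\wh b$ exceed the largest value of all these expressions by at most $\tau\eps_*$.
Then \eqref{EnvUp} and \eqref{Absorb} give $b_1\le\wh b\le b_{\mu_J+4\tau}\le b_{1+\kappa}$.

\emph{A test for a given ceiling.}
Let $t$ be an $O(B)$-bit rational.
For a leaf $Q$, define
$$
S^t_Q:=\comp\big(\{v\in G_Q:\ v_p(x)\le t+\eta_Q\text{ for every cell, with corner $p$, and every $x$ in it}\}\big).
$$
The set being compressed is convex and is described by a first-order formula of bounded size.
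For the other cubes, define $\cL^t(Q)$ like $\cL(Q)$, with $S^t_{Q'}$ in place of $S_{Q'}$, and set
$$
S^t_Q:=\comp\big(\{v|_Q:\ v\in\cL^t(Q)\}\cap G_Q\big).
$$
The value $t$ is \emph{rejected} if one of the sets to be compressed has no element bounded by $R$.
Otherwise it is \emph{accepted}.
The test costs $MA^\omega B^{O(1)}$.

If some $f\in\cF_1$ satisfies $f\le t$, then its fields belong to all these sets.
Thus rejection implies $a_1\ge t$.

Suppose that $t$ is accepted.
One shows by upward induction that every $v\in S^t_Q$, $Q\in\cQ_j$, equals $T_Qf$ for a function satisfying
\begin{equation}\label{Ceil}
f\in\cF_\la(Q^*)\quad\text{and}\quad f\le t+(\la-1)U\ \text{ on }Q^*,
\end{equation}
with $\la=\mu_J+5\tau+6(J-j)\tau$.
At a leaf and before compression, \eqref{Down} provides $f\in\cF_{\mu_J}$, and \eqref{Leaf} gives $f\le t+3\eta_Q\le t+3\tau U$.
So \eqref{Ceil} holds with $\la=\mu_J$.
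Gluing by Lemma \ref{LemPatch}(a) preserves \eqref{Ceil} with $\la$ increased by $\tau$, because it takes convex combinations of values.
For compression, the fields $v',v''$ in \eqref{Decomp} belong to $G_Q$, so they come from functions in $\cF_2$ defined on all of $\cX$.
By \eqref{Absorb}, one obtains $v-v^0=T_Q\wt g$ for some $\wt g\in5\tau\cN$.
Since $|\wt g|\le5\tau U$, adding $\wt g$ preserves \eqref{Ceil} with $\la$ increased by $5\tau$.
This completes the induction.
At the top, $\la=1+8\tau+18J\tau\le1+\kappa^2/4$.
Hence acceptance implies the existence of
\begin{equation}\label{Accept}
f\in\cF_{1+\kappa}\qquad\text{with}\qquad f\le t+\frac{\kappa^2}{4}\,U\ \text{ on }\cX .
\end{equation}

\emph{Bisection.}
One knows that $a_1\ge-R$ and that $t=R$ is accepted.
After $O(B)$ tests, bisection gives a number $\wh a\le a_1$ and an accepted value $t\le\wh a+\tau\eps_*$.
Let $f$ be as in \eqref{Accept} and take any $f_0\in\cF_1$.
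By \eqref{Absorb}, one has $f_0\le b_{1+\kappa}-\kappa U$.
With $\vartheta:=\kappa/4$, the function $(1-\vartheta)f+\vartheta f_0$ belongs to $\cF_{1+\kappa}$ and is bounded above by
$$
(1-\vartheta)t+\vartheta b_{1+\kappa}+\Big((1-\vartheta)\frac{\kappa^2}4-\vartheta\kappa\Big)U
\le(1-\vartheta)t+\vartheta b_{1+\kappa}.
$$
The right-hand side is therefore at least $a_{1+\kappa}$.
With $W:=b_{1+\kappa}-a_{1+\kappa}$, this reads $b_{1+\kappa}-t\le W/(1-\vartheta)$.
Moreover $W\ge2\kappa\eps_*$, since $f_0\pm\kappa\eps_*\in\cF_{1+\kappa}$.
One concludes that
$$
\wh b-\wh a\le b_{1+\kappa}-t+\tau\eps_*\le\frac{W}{1-\kappa/4}+\frac{\tau W}{2\kappa}\le(1+\kappa)W .\qedhere
$$
\end{proof}

\begin{rk}
If some data are exact, replace the corresponding $\eps_m=0$ by a number $\eta=2^{-O(B)}$.
A function in the new set $\cF_{1+\kappa}$ can be corrected by disjoint bumps of height at most $2\eta$ at these datasites.
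For small enough $\eta$, the result lies in the original set $\cF_{1+2\kappa}$.
So both theorems persist, with $2\kappa$ in place of $\kappa$ and an additive error $O(\eta)$.
The cost grows polynomially with $\log(1/\eta)$.
\end{rk}

\section{Optimality without Enlargement}\label{SecNo}

The guarantees above compare the computed estimates with the best ones for $\cF_{1+\kappa}$.
This section compares them with the best ones for $\cF_1$ itself.

\subsection{What can be achieved}

\begin{cor}\label{CorNo}
The following can be achieved in time $O(M^{1+\gamma}B^{O(1)})$.
\begin{enumerate}
\item[(a)] The estimates $(\wh\ell+\wh u)/2$ of $f$ in the uniform norm and $(\wh a+\wh b)/2$ of $\max[f]$ have errors at most $1+\kappa$ and $(1+\kappa)^2$ times the respective minimal global worst-case errors.
\item[(b)] If $\cF_{\la}\ne\emptyset$ for some $\la<1$, then at every $x\in\cX$ the local worst-case error of $(\wh\ell(x)+\wh u(x))/2$ is at most $1+\kappa/(1-\la)$ times the Chebyshev radius for $f(x)$.
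The same factor then holds in the uniform norm.
\item[(c)] If $\cF_{1/(1+\kappa)}\ne\emptyset$, one obtains an estimate of $\max[f]$ whose local worst-case error is at most twice the Chebyshev radius.
\end{enumerate}
\end{cor}

\begin{proof}
Displaying the dependence on the data, one has $\cF_{1+\kappa}(\vy)=(1+\kappa)\,\cF_1(\vy/(1+\kappa))$.
Both quantities of interest are positively homogeneous, and no Chebyshev radius exceeds the minimal global worst-case error.
So (a) follows from Theorems \ref{ThmFun} and \ref{ThmMax}.

For (b), fix $f_0\in\cF_\la$ and let $\vartheta:=(1-\la)/(1+\kappa-\la)$.
Then $\vartheta\cF_{1+\kappa}+(1-\vartheta)f_0\inc\cF_1$.
It follows that
$$
\wh u-\wh\ell\le u_{1+\kappa}-\ell_{1+\kappa}\le\frac{u_1-\ell_1}{\vartheta},\qquad\frac1\vartheta=1+\frac{\kappa}{1-\la}.
$$

For (c), apply Theorem \ref{ThmMax} to the data $(1+\kappa)\vy$ and divide $\wh b$ by $1+\kappa$.
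The result lies in $[b_{1/(1+\kappa)},b_1]\inc[a_1,b_1]$.
\end{proof}

\subsection{What cannot be achieved}

The factor $2$ in Corollary \ref{CorNo}(c) cannot be improved at a comparable cost.
This remains so if the data fit with the largest possible margin, and if the smoothness bound is enlarged by an arbitrary constant.
The lower bound is conditional on the Exponential Time Hypothesis, through the following consequence \cite{CHKX}, \cite[Section 14.4]{Cyg}.
There is an absolute constant $c'>0$ such that, for every large $k$, no algorithm decides in time $O(N^{c'k})$ whether a graph with $N$ vertices has a clique of size $k$.
The encoding of cliques by polygons below is adapted from the hardness proof for norm maximization by Knauer, K\"onig, and Werner \cite{KKW}.

\begin{thm}\label{ThmHard}
Let $s>2$, $\kappa\in(0,1]$, and $\La\ge1$.
Let $r_\La$ be the Chebyshev radius for $\max[f]$ when the model is $[f]_\cX\le\La$ and the error bounds $\eps_m$ are unchanged.
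Under the Exponential Time Hypothesis, there is an absolute constant $c''>0$ such that the following holds for every large odd $d$.
No algorithm running in time $M^{c''d}B^{O(1)}$ can always return a number $z$ with
$$
{\rm lwce}(z)\le(2-\kappa)\,r_\La ,
$$
even if the data are known to be the exact values of a quadratic polynomial.
\end{thm}

\begin{proof}
Let $d=2k+1$ and consider a graph on the vertices $0,\ldots,N-1$, with $N$ large.
In this proof, hidden constants depend on $s$, $k$, and $\La$.

\emph{A polytope.}
Consider the rational points of the unit circle
$$
p_i:=\frac{(N^2-i^2,\ 2iN)}{N^2+i^2},\qquad0\le i<N .
$$
The $2N$ points $\pm p_i$ are at mutual distances at least $\sigma:=1/(2N)$.
Let $\Pi$ be the set of vectors $g=(g_1,\ldots,g_k)\in(\bR^2)^k$ such that every $g_l$ lies in the convex hull of the $\pm p_i$ and
\begin{equation}\label{NonEdge}
|\langle p_i,g_l\rangle\pm\langle p_{i'},g_{l'}\rangle|\le2-\sigma^2/2
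\qquad\text{whenever $l<l'$ and $\{i,i'\}$ is not an edge,}
\end{equation}
the case $i=i'$ included.
The polygon is cut out by the inequalities $|\langle p+p',g_l\rangle|\le1+\langle p,p'\rangle$, where $p,p'$ are consecutive vertices.
Thus $\Pi$ is an intersection of $O(N^2)$ slabs $|\langle\zeta,g\rangle|\le\varrho_\zeta$, with distinct nonzero $\zeta\in[-2,2]^{2k}$ and with $\varrho_\zeta\ge2/5$.

Put $t:=k-\sigma^4/16$.
If $i_1,\ldots,i_k$ is a clique, then $g=(p_{i_1},\ldots,p_{i_k})$ belongs to $\Pi$, because $|\langle p_i,p_{i'}\rangle|\le1-\sigma^2/2$ for $i\ne i'$.
In this case, $\max_\Pi|g|^2=k$.
Conversely, suppose that some $g\in\Pi$ satisfies $|g|^2>t$.
Write $g_l=\sum_p\pi_p\,p$ as a convex combination of the vertices of the polygon.
Then
$$
\frac{\sigma^4}{16}>1-|g_l|^2=\frac12\sum_{p,p'}\pi_p\pi_{p'}|p-p'|^2\ge\frac{\sigma^2}2\big(1-\max_p\pi_p\big).
$$
So some vertex has weight larger than $1-\sigma^2/8$, and hence $|\langle p_{i_l},g_l\rangle|>1-\sigma^2/4$ for some $i_l$.
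By \eqref{NonEdge}, the vertices $i_1,\ldots,i_k$ form a clique.
Therefore, if there is no clique, then $\max_\Pi|g|^2\le t$.

\emph{The data.}
Identify $\cX$ affinely with the box of points $(\xi,w)\in[-2,2]^{2k}\times[0,1]$.
Since $s>2$, one has $n\ge2$.
Let $q$ be a polynomial of degree $n-1$ with $q(1)=1$ and with distinct rational roots in $[0,1/2]$, one of them being $0$.
Then $|q(w)|\le w$ on $[0,1]$.
The polynomials
$$
P_g(\xi,w):=-|\xi|^2-tw+2q(w)\langle g,\xi\rangle
$$
have degree at most $n$, and hence seminorm zero.
If $\|g\|_\infty\le2$, maximizing over $\xi$ gives $q(w)^2|g|^2-tw$, which is at most $w(|g|^2-t)$, with equality for $w\in\{0,1\}$.
Hence
\begin{equation}\label{MaxP}
\max[P_g]=\max\{|g|^2-t,\,0\}.
\end{equation}
Fix a finite rational set $Y$, independent of the graph, as follows.
On each hyperplane $w=w_0$ with $q(w_0)=0$, it contains a set that determines the polynomials of degree at most $n$ in $\xi$.
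It also contains $n+1$ points of the axis $\xi=0$.
A polynomial of degree at most $n$ that vanishes on $Y$ is divisible by $q$ and vanishes on the axis, so it equals $2q(w)\langle g,\xi\rangle$ for some $g$.

The datasites are the points of $Y$, with error bound $1$, and the points $(\zeta,1)$, with error bound $2N^5\varrho_\zeta$.
The data are the values of the quadratic polynomial $N^5P_0$.
The standing assumptions hold, with $M=O(N^2)$ and $B=O(\log N)$.

\emph{The possible maxima.}
For every $g\in\Pi$, the function $N^5P_g$ belongs to $\cF_1$.
Conversely, let $f$ fit the data within the error bounds and satisfy $[f]_\cX\le\La$.
By \eqref{Taylor}, it is uniformly within $O(1)$ of a polynomial of degree at most $n$.
The data on $Y$ then force $f=N^5P_g+O(1)$ uniformly, for some $g$.
The remaining data force $g\in(1+O(N^{-5}))\,\Pi$.

By \eqref{MaxP}, for the smoothness bound $1$ as well as for the bound $\La$, the possible maxima fill an interval with lower endpoint $O(1)$.
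Its upper endpoint is $O(1)$ if there is no clique, and it is $N^5(k-t)+O(1)=N/256+O(1)$ if there is one.
A number $z$ as in the statement therefore satisfies $|z|=O(1)$ in the first case, and
$$
z\ge\frac N{256}-(2-\kappa)\frac N{512}-O(1)=\frac{\kappa N}{512}-O(1)
$$
in the second.
Comparing $z$ with $\sqrt N$ decides whether there is a clique.
The total time is $(N^2+N^{2c''d})(\log N)^{O(1)}$, which is $O(N^{c'k})$ when $c''=c'/7$ and $k$ is large.
\end{proof}

Whether the factor $2$ is also a threshold for $1<s\le2$ is left open, as is the removal of the factor $M^\gamma$ from Theorems \ref{ThmFun} and \ref{ThmMax}.

\begin{rk}
The treatment of all monotone quantities of interest in \cite{Fou1} has no efficient counterpart for any $s>1$, unless ${\rm P}={\rm NP}$.
Take $d=1$, datasites $x^{(m)}=m/(M+1)$, data $y_m=0$, and error bounds $\eps_m=\eta^2$.
Given a 3-SAT formula in $M$ variables, represent the two literals of the $m$th variable by the points $x^{(m)}\pm\eta$.
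Let $\Gamma(f)$ be the positive part of the minimum, over the clauses, of the largest value of $f$ at their literals.
This quantity is monotone, and $\Gamma(0)=0$.
For $f\in\cF_2$, one has $f(x^{(m)}\pm\eta)=\pm\eta f'(x^{(m)})+O(\eta^{\min\{s,2\}})$.
If the formula is unsatisfiable, the signs of the $f'(x^{(m)})$ violate some clause, so $\Gamma(f)=O(\eta^{\min\{s,2\}})$.
If it is satisfiable, a sum of disjoint bumps gives $f\in\cF_1$ with $\Gamma(f)\ge c\,\eta M^{1-s}$.
Taking for $\eta$ a large negative power of $M$ shows that approximating the Chebyshev radius within any constant factor is NP-hard, even with enlargement.
\end{rk}

\end{document}
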